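# Sharp Bounds for Approximating Maximal Monotone Operators by Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Aoyama, Kimura and Takahashi showed that, in a smooth, strictly convex, and reflexive Banach space, the resolvent of a maximal monotone operator with closed domain is the resolvent of an equilibrium problem. In this paper, we determine how much of this survives when the domain is not closed. We first construct an equilibrium problem on the closure of the domain whose solutions are the zeros of the operator and whose resolvent has error at most $\varepsilon\sqrt{\|x\|}$ for large $\|x\|$. The error is measured through the duality mapping, and in a Hilbert space it is the distance. We then prove that, among constraint sets at finite Hausdorff distance from the domain, the square root is optimal in every such space of dimension at least two. Within this class, the error $o(\sqrt{\|x\|})$ is attainable for all operators if and only if the space is finite dimensional. For a compact convex body, we also find the exact worst-case uniform error.

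Keywords: equilibrium problem, maximal monotone operator, resolvent, rate of approximation, lower bound

2020 Mathematics Subject Classification: Primary 47H05, 90C33; Secondary 41A25

## 1. Introduction

Let $E$ be a smooth, strictly convex, and reflexive real Banach space, $C$ a nonempty closed convex subset of $E$, and $f$ a function of two variables which vanishes on the diagonal of $C\times C$. The equilibrium problem for $f$ asks for a point $\bar x\in C$ with

$$f(\bar x,y)\ge 0\quad\text{for all }y\in C;$$

see [3] and [6]. Aoyama, Kimura and Takahashi [1] compared it with the problem of finding a zero of a maximal monotone operator $A$. Under conditions recalled in §2, they proved that the resolvent $F_r$ of $f$ is the resolvent of a maximal monotone operator. Conversely, they proved that the resolvent $J_r$ of $A$ is the resolvent of such a function when the domain $D(A)$ is closed.

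Briceño-Arias [4] obtained a similar converse in Hilbert spaces for the sum of $A$ and the normal cone of a closed convex subset of the interior of $D(A)$. Hadjisavvas and Khatibzadeh [8] represented all maximal monotone operators, but by functions on sets which need not be closed or convex. One may also replace $A$ by its Yosida approximation, which is everywhere defined. The resulting error in the resolvent can grow linearly in $\|x\|$, as it does for an unbounded positive self-adjoint operator.

Our aim is to find how well $J_r$ can be approximated by $F_r$ when nothing is assumed about $D(A)$. We shall see that the two mappings can be made to agree on any given bounded set. The question is therefore how fast the error must grow. We measure it by

$$\rho(u,v)=\langle u-v,Ju-Jv\rangle^{1/2},$$

where $J$ is the duality mapping. In a Hilbert space, $\rho(u,v)=\|u-v\|$.

In §2, we collect the known results that we need. In §3, we construct a function $f$ on $C=\overline{D(A)}$ whose equilibria are the zeros of $A$ and for which $\rho(J_rx,F_rx)\le\varepsilon\sqrt{\|x\|}$ when $\|x\|$ is large. If $E$ is finite dimensional, a second construction gives the error $o(\sqrt{\|x\|})$, although it need not preserve the set of zeros.

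In §4, we prove matching lower bounds, with $A$ a subdifferential. If $\dim E\ge2$, no prescribed rate below the square root holds for all operators. If $\dim E=\infty$, a single operator excludes $o(\sqrt{\|x\|})$. These bounds apply to all sets $C$ at finite Hausdorff distance from $D(A)$. We show that some such restriction is needed, but that a bounded error in norm is impossible in general even without it.

In the last section, we treat a compact convex body $C=\overline{D(A)}$ in a finite dimensional space. Here the worst-case uniform error equals the length of the longest segment in the boundary of $C$.

A square-root loss also occurs in a different problem, that of extending a nonexpansive mapping while staying close to a given one; see Kopecká [11] and Ciosmak [5]. Their work suggested the extension step in §3.

## 2. Preliminaries

In what follows, $E\ne\{0\}$ is a smooth, strictly convex, and reflexive real Banach space with dual $E^*$, and $t_+=\max\{t,0\}$. The duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a strictly monotone and maximal monotone bijection of $E$ onto $E^*$, and it is continuous if $\dim E<\infty$. Hence $\rho(u,v)=0$ only if $u=v$. We also have

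$$\rho(u,v)\ge\bigl|\|u\|-\|v\|\bigr|. \tag{1}$$

The function $\rho^2$ is the symmetrization of the functional $\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$ used for proximal methods in [9].

We identify an operator $A$ with its graph in $E\times E^*$. The subdifferential $\partial\phi$ of a proper lower semicontinuous convex function $\phi$ is maximal monotone [2]. In particular, so is the normal cone $N_C=\partial i_C$, where $i_C$ is the indicator function of a nonempty closed convex set $C$. The graph of a maximal monotone operator is sequentially closed when one factor carries the norm topology and the other the weak topology.

**Lemma 2.1 (Rockafellar [12, 13, 14]).** *A monotone operator $A\subset E\times E^*$ is locally bounded at every interior point of $D(A)$. It is maximal monotone if and only if $J+A$ is surjective. If $A$ is maximal monotone, then the following hold:*

(i) *$\overline{D(A)}$ is convex;*

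(ii) *$A+B$ is maximal monotone whenever $B$ is maximal monotone and $D(A)\cap\operatorname{int}D(B)\neq\emptyset$;*

(iii) *$A$ has a zero if there is $\alpha>0$ such that $\langle x,x^*\rangle\ge0$ for all $(x,x^*)\in A$ with $\|x\|>\alpha$.*

The lemma also applies to $E^*$ in place of $E$.

The resolvent of a maximal monotone operator $A$ for $r>0$ is the single-valued mapping $J_r=(J+rA)^{-1}J$ of $E$ onto $D(A)$. Fix $(a,a^*)\in A$ and put $z=J_rx$. Monotonicity gives

$$\|z\|^2\le\|a\|\|z\|+(\|z\|+\|a\|)(\|x\|+r\|a^*\|).$$

Thus $J_r$ is bounded on bounded sets, and

$$\|J_rx\|\le2\|x\|\quad\text{if $\|x\|$ is sufficiently large.} \tag{2}$$

For a nonempty closed convex set $C$, we denote by $\mathcal E(C)$ the family of functions $f\colon E\times E\to[-\infty,\infty]$ satisfying the following conditions of [1]:

(F1) $f(x,x)=0$ for $x\in C$;

(F2) $f(x,y)\le-f(y,x)$ for $x,y\in C$;

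(F3) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$;

(F4) if $x\in C$, $x^*\in E^*$, and $f(z,x)\le\langle z-x,x^*\rangle$ for all $z\in C$, then $f(x,y)+\langle y-x,x^*\rangle\ge0$ for all $y\in C$.

We write $\mathrm{EP}(f)$ for the solution set of the equilibrium problem.

**Theorem 2.2 ([1, Corollaries 3.4 and 4.2, Theorems 3.5 and 3.8]).** *Let $C$ be a nonempty closed convex subset of $E$.*

(i) *Let $f\in\mathcal E(C)$. For $x\in E$ and $r>0$, exactly one point $z=F_rx$ of $C$ satisfies $rf(z,y)+\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. The mapping $F_r$, called the resolvent of $f$, is the resolvent of the maximal monotone operator*

$$A_f=\{(z,z^*)\in C\times E^*: f(z,y)\ge\langle y-z,z^*\rangle\text{ for all }y\in C\}.$$

(ii) *Let $B$ be maximal monotone with $D(B)=C$, and put $f_B(x,y)=\sup\{\langle y-x,x^*\rangle:x^*\in Bx\}$. Then $f_B\in\mathcal E(C)$, $\mathrm{EP}(f_B)=B^{-1}0$, and $f_B$ has the same resolvents as $B$.*

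From now on, $J_r$ and $F_r$ denote the resolvents of the operator $A$ and of the function $f$ under discussion. The next lemma is a known property of the domain of the Fitzpatrick function; see [15]. We include its short proof.

**Lemma 2.3.** *Let $T$ be maximal monotone and $y\in E$. Suppose that there is $c\ge0$ such that*

$$\langle y-z,z^*\rangle\le c(1+\|z\|)\quad\text{for all }(z,z^*)\in T. \tag{3}$$

*Then $y\in\overline{D(T)}$.*

**Proof.** Let $r>0$. By Lemma 2.1, applied to $rT(\cdot+y)$, there is $(z,z^*)\in T$ with $J(z-y)+rz^*=0$. Then

$$\|z-y\|^2=r\langle y-z,z^*\rangle\le rc(1+\|y\|+\|z-y\|).$$

Hence $z\to y$ as $r\to0$. □

**Lemma 2.4.** *Let $f\in\mathcal E(C)$. For every $y\in C$, there is $c\ge0$ such that (3) holds with $T=A_f$. In particular, $C=\overline{D(A_f)}$.*

**Proof.** By (F1) and (F3), the function $f(y,\cdot)$ is proper [1, Remark 2.1], so it has a continuous affine minorant. For $(z,z^*)\in A_f$, we have $\langle y-z,z^*\rangle\le f(z,y)\le-f(y,z)$. This gives (3), and the last assertion follows from Lemma 2.3. □

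Thus $J_r=F_r$ is possible only if $C=\overline{D(A)}$, which makes this set the natural choice for approximation as well.

## 3. Approximation of Resolvents

We begin with a way of closing the domain of an operator. Like the Yosida approximation, it adds a subdifferential to the inverse, but it uses a function of linear growth.

**Lemma 3.1.** *Let $T$ be maximal monotone, $C$ a nonempty closed convex subset of $\overline{D(T)}$, and $\varepsilon,M>0$. Then there is a maximal monotone operator $B$ with $D(B)=C$ and the following properties:*

(i) *$B$ contains every $(z,z^*)\in T$ with $z\in C$ and $\|z^*\|\le M$;*

(ii) *for each $(y,y^*)\in B$, there is $(z,z^*)\in T$ such that, for all $(a,a^*)\in C\times E^*$,*

$$\langle y-a,y^*-a^*\rangle\ge\langle z-a,z^*-a^*\rangle-\varepsilon(\|a^*\|-M)_+;$$

(iii) *every compact subset of $C$ is the domain of a bounded subset of $B$.*

**Proof.** Define $\psi(x^*)=\varepsilon(\|x^*\|-M)_+$ on $E^*$. Since $\partial\psi$ is everywhere defined, $T^{-1}+\partial\psi$ is maximal monotone. So is its inverse

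$$T'=\{(z+v,z^*):(z,z^*)\in T,\ v\in\partial\psi(z^*)\}. \tag{4}$$

Let $y\in E$ and $(b,b^*)\in T$. For $(z,z^*)\in T$ and $v\in\partial\psi(z^*)$, we have

$$\langle z+v-y,z^*-b^*\rangle\ge\psi(z^*)-\psi(b^*)-\|b-y\|\|z^*-b^*\|. \tag{5}$$

If $\|b-y\|<\varepsilon$, the right hand side is positive for large $\|z^*\|$. Applying Lemma 2.1 (iii) to $x^*\mapsto(T^{-1}+\partial\psi)(x^*+b^*)-y$, we get $y\in D(T')$. Therefore $C\subset\operatorname{int}D(T')$, and $B=T'+N_C$ is maximal monotone with domain $C$.

Property (i) holds because $0\in\partial\psi(z^*)$ for $\|z^*\|\le M$. Property (iii) holds because $T'$ is locally bounded at every point of $C$. To prove (ii), write $y=z+v$ and $y^*=z^*+n^*$, where $(z,z^*)\in T$, $v\in\partial\psi(z^*)$, and $n^*\in N_Cy$. Then

$$\langle y-a,y^*-a^*\rangle=\langle z-a,z^*-a^*\rangle+\langle v,z^*-a^*\rangle+\langle y-a,n^*\rangle.$$

The second term is at least $\psi(z^*)-\psi(a^*)\ge-\psi(a^*)$, and the third is nonnegative since $a\in C$. □

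Let $A$ and $B$ be maximal monotone, $f=f_B$ with $D(B)$ closed, $x\in E$, and $r>0$. We shall use the notation

$$a=J_rx,\quad a^*=\frac{Jx-Ja}{r},\quad y=F_rx,\quad y^*=\frac{Jx-Jy}{r}.$$

Then $(a,a^*)\in A$, $(y,y^*)\in B$, and

$$\rho(J_rx,F_rx)^2=-r\langle y-a,y^*-a^*\rangle. \tag{6}$$

**Theorem 3.2.** *Let $A$ be maximal monotone, $C=\overline{D(A)}$, and $\varepsilon,M>0$. Then there exists $f\in\mathcal E(C)$ such that $\mathrm{EP}(f)=A^{-1}0$ and*

$$\rho(J_rx,F_rx)^2\le\varepsilon\bigl(\|Jx-JJ_rx\|-rM\bigr)_+ \tag{7}$$

*for all $x\in E$ and $r>0$. In particular, for each $r>0$, we have $\rho(J_rx,F_rx)^2\le3\varepsilon\|x\|$ when $\|x\|$ is sufficiently large.*

**Proof.** Apply Lemma 3.1 to $T=A$ and put $f=f_B$. Then (7) follows from (6), Lemma 3.1 (ii), and the monotonicity of $A$. The last assertion follows from (2).

By Lemma 3.1 (i), we have $A^{-1}0\subset B^{-1}0=\mathrm{EP}(f)$. Conversely, let $x\in B^{-1}0$, so that $F_rx=x$ for all $r>0$. From (1) and (7), we obtain

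$$(\|J_rx\|-\|x\|)^2\le\varepsilon(\|x\|+\|J_rx\|).$$

Hence $\{J_rx:r>0\}$ is bounded, and the right hand side of (7) vanishes for large $r$. For such $r$ we have $J_rx=x$, that is, $x\in A^{-1}0$. □

**Remark 3.3.** Given $r>0$ and a bounded set, (7) shows that $F_r=J_r$ on that set if $M$ is large enough. Moreover, $f(x,y)=\sup\{\langle y-x,x^*\rangle:x^*\in T'x\}$ for $x,y\in C$. Since $T'$ is maximal monotone and locally bounded on $C$, the function $f(\cdot,y)$ is upper semicontinuous on $C$. So $f$ also satisfies the continuity assumption of [6].

We next improve the rate in finite dimensional spaces. Let $S\subset C\times E^*$ be a nonempty monotone set and $h\colon S\to[0,\infty)$. We say that a set $T\subset C\times E^*$ is *$h$-compatible* if it is monotone and

$$\langle y-a,y^*-s^*\rangle\ge-h(a,s^*)\quad\text{for all }(y,y^*)\in T\text{ and }(a,s^*)\in S.$$

The following is a version of the Debrunner–Flor theorem [7] with error terms.

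**Lemma 3.4.** *Let $\dim E<\infty$ and let $C$ be closed and convex. Then every $h$-compatible set is contained in an $h$-compatible maximal monotone operator.*

**Proof.** By Zorn's lemma, the given set lies in a set $B$ which is maximal among the $h$-compatible sets. It suffices to show that $J+B$ is surjective. Fix $w^*\in E^*$.

Consider all triples $(a,s^*,h(a,s^*))$ with $(a,s^*)\in S$ and all triples $(b,b^*,0)$ with $(b,b^*)\in B$, and denote them by $(z_i,z_i^*,h_i)$. Any two of them satisfy $\langle z_i-z_j,z_i^*-z_j^*\rangle+h_i+h_j\ge0$. Put

$$g_i(y)=\langle y-z_i,w^*-Jy-z_i^*\rangle+h_i,\qquad K_i=\{y\in C:g_i(y)\ge0\}.$$

Each $K_i$ is compact, because $g_i$ is continuous and tends to $-\infty$ as $\|y\|\to\infty$. For a finite convex combination $y=\sum_i\lambda_iz_i$, we have

$$\sum_i\lambda_ig_i(y)=\frac12\sum_{i,j}\lambda_i\lambda_j\bigl(\langle z_i-z_j,z_i^*-z_j^*\rangle+h_i+h_j\bigr)\ge0.$$

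Hence $y\in K_i$ for some $i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [10], the sets $K_i$ have the finite intersection property, so they have a common point $y$. Then $B\cup\{(y,w^*-Jy)\}$ is $h$-compatible, and the maximality of $B$ gives $w^*\in Jy+By$. □

**Theorem 3.5.** *Let $\dim E<\infty$, let $A$ be maximal monotone, and put $C=\overline{D(A)}$. Then there exists $f\in\mathcal E(C)$ such that, for every $r>0$,*

$$\lim_{\|x\|\to\infty}\frac{\rho(J_rx,F_rx)}{\sqrt{\|x\|}}=0.$$

**Proof.** We first add a slowly growing term to $A$. For $t>0$, put

$$\mu(t)=\max\{\|u-v\|:\|u\|\le1,\ \|v\|\le1,\ \rho(u,v)^2\le t^{-1/2}\}.$$

This function is positive and nonincreasing, and compactness shows that $\mu(t)\to0$ as $t\to\infty$. Let $\theta(t)=\min\{t^{1/4},\mu(t)^{-1/2}\}$ and $\theta(0)=0$. Then $\theta$ is nondecreasing and unbounded. Define $Gu=\theta(\|u\|)Ju/\|u\|$ for $u\neq0$, and $G0=0$. Since

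$$\langle u-v,Gu-Gv\rangle\ge\bigl(\theta(\|u\|)-\theta(\|v\|)\bigr)(\|u\|-\|v\|)\ge0,$$

the set $S=\{(a,a^*+Ga):(a,a^*)\in A\}$ is monotone.

Call a function $h\colon S\to[0,\infty)$ *small* if $h(a,s^*)-\eta\|s^*\|$ is bounded above on $S$ for every $\eta>0$. We claim that, for each bounded set $T\subset C\times E^*$, the function

$$h_T(a,s^*)=\sup\{\langle y-a,s^*-y^*\rangle_+:(y,y^*)\in T\}$$

is small, where $h_\emptyset=0$. Let $\eta>0$. Since $D(T)$ is a relatively compact subset of $\overline{D(A)}$, there are finitely many pairs $(b,b^*)\in A$ such that every $y\in D(T)$ lies within $\eta$ of one of the points $b$. For $(y,y^*)\in T$, such a pair $(b,b^*)$, and $s^*=a^*+Ga$, we have

$$\begin{aligned}
\langle y-a,s^*-y^*\rangle&=\langle y-b,s^*\rangle+\langle b-a,a^*\rangle+\langle b-a,Ga\rangle+\langle a-y,y^*\rangle\\
&\le\eta\|s^*\|+\langle b-a,b^*\rangle-\theta(\|a\|)(\|a\|-\|b\|)+\|a-y\|\|y^*\|.
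\end{aligned}$$

The sum of the last three terms is uniformly bounded above, because $b,b^*,y,y^*$ are bounded and $\theta(t)\to\infty$. This proves the claim.

We next construct bounded monotone sets $\emptyset=T_0\subset T_1\subset\cdots\subset C\times E^*$ such that, with $h_k=h_{T_k}$,

$$D(T_{k+1})\supset\{y\in C:\|y\|\le k\},\qquad h_{k+1}(a,s^*)\le h_k(a,s^*)+2^{-k}\|s^*\|. \tag{8}$$

Suppose that $T_k$ is given. It is $h_k$-compatible, so Lemma 3.4 yields an $h_k$-compatible maximal monotone operator $B_k\supset T_k$. For $(a,s^*)\in S$ and $(z,z^*)\in B_k$, we have

$$\langle a-z,z^*\rangle\le\langle a-z,s^*\rangle+h_k(a,s^*).$$

Thus Lemma 2.3 gives $C\subset\overline{D(B_k)}$. Apply Lemma 3.1 to $B_k$, with $\varepsilon=2^{-k}$ and with $M$ a bound for the second components of $T_k$. By (i), the resulting operator contains $T_k$. By (iii), it has a bounded subset $T_{k+1}\supset T_k$ satisfying the first part of (8). The second part follows from (ii).

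The functions $h_k$ increase to a function $h$, and $h(a,s^*)\le h_k(a,s^*)+2^{1-k}\|s^*\|$ for every $k$. Hence $h$ is small. The set $\bigcup_kT_k$ is $h$-compatible and has domain $C$. By Lemma 3.4, it lies in an $h$-compatible maximal monotone operator $B$. Then $D(B)=C$, and we put $f=f_B$.

Finally, fix $r>0$ and let $t=2\|x\|\to\infty$. In the notation of (6), we have $\|a\|,\|y\|\le t$ by (2), and $s^*=a^*+Ga$ satisfies $\|s^*\|=O(t)$. Therefore

$$\rho(a,y)^2\le rh(a,s^*)+r\|y-a\|\|Ga\|\le o(t)+r\|y-a\|\theta(t). \tag{9}$$

The right hand side is $O(t^{5/4})$. So $\rho(a/t,y/t)^2\le t^{-1/2}$ for large $t$, and hence $\|y-a\|\le t\mu(t)$. Inserting this in (9), we obtain $\rho(a,y)^2\le o(t)+rt\sqrt{\mu(t)}=o(t)$. □

## 4. Lower Bounds

We now show that the rates of §3 cannot be improved. The resolvent of an equilibrium problem on a cylinder stays bounded along certain rays, whereas the resolvent of a subdifferential can escape along the axis.

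Throughout this section, $e\in E$ is a fixed unit vector and $e^\perp=\{u^*\in E^*:\langle e,u^*\rangle=0\}$. The Hausdorff distance is denoted by $d_H$.

**Lemma 4.1.** *Let $C$ be a closed convex set with $d_H(C,\mathbb Re)<\infty$, $f\in\mathcal E(C)$, and $s>0$. Then, for every $u^*\in e^\perp$,*

$$\sup_{R>0}\|F_sJ^{-1}(Ru^*)\|<\infty.$$

**Proof.** Take $\beta>d_H(C,\mathbb Re)$. For $y\in C$ and $t\in\mathbb R$, choose $c_n\in C$ with $\|c_n-nte\|<\beta$. Then $(1-1/n)y+c_n/n\to y+te$, so $y+te\in C$. It follows that

$$C=\{y\in C:\|y\|\le\beta\}+\mathbb Re.$$

The first summand is weakly compact. Hence $u^*$ attains its supremum over $C$ at some point $y$.

Let $c$ be the constant of Lemma 2.4 for this $y$, and put $z=F_sJ^{-1}(Ru^*)$. Since $(Ru^*-Jz)/s\in A_fz$, we have

$$R\langle y-z,u^*\rangle+\|z\|^2-\langle y,Jz\rangle\le sc(1+\|z\|).$$

The first term is nonnegative. Thus $\|z\|^2\le\|y\|\|z\|+sc(1+\|z\|)$, which bounds $z$ independently of $R$. □

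**Lemma 4.2.** *Let $q_0,q_1,\dots$ belong to the closed unit ball of $E$. For $k\ge1$, let $u_k^*\in e^\perp$ and $\delta_k>0$ satisfy*

$$\langle q_k-q_i,u_k^*\rangle\ge\delta_k\quad\text{for }0\le i<k, \tag{10}$$

*and let $\Lambda_k\subset(0,\infty)$ be unbounded. Then there are points $p_k\in E$, with $\|p_k\|\in\Lambda_k$ and $\|p_k\|\to\infty$, and a proper lower semicontinuous convex function $\phi$ such that $A=\partial\phi$ has the following properties:*

(i) *$d_H(D(A),\mathbb Re)<\infty$;*

(ii) *$J_rx_k=p_k$ whenever $rk\ge1$, where $x_k=J^{-1}(R_ku_k^*)$ and $R_k=2\|p_k\|^2/\delta_k$.*

**Proof.** We choose $p_k=q_k+L_ke$ with $L_k>0$ by induction, and put

$$p_k^*=R_ku_k^*-Jp_k,\qquad\ell_k(z)=\langle z-p_k,p_k^*\rangle.$$

We require that $\|p_k\|\in\Lambda_k$, that $\|p_k\|\ge k+1$, and that

$$\|p_k\|\ge\|p_i\|\quad\text{and}\quad\ell_i(p_k)\le0\quad\text{for }1\le i<k. \tag{11}$$

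To see that this is possible, note that for $1\le i<k$,

$$L_i\langle e,Jp_i\rangle=\|p_i\|^2-\langle q_i,Jp_i\rangle\ge\|p_i\|^2-\|p_i\|>0.$$

Hence $\langle e,p_i^*\rangle<0$, and the required inequalities hold for all large $L_k$. Since $\|q_k+Le\|$ is continuous in $L$ and tends to infinity, it belongs to $\Lambda_k$ for arbitrarily large values of $L$.

If $0\le i<k$ and $z\in q_i+\mathbb Re$, then (10) gives

$$\ell_k(z)\le-\delta_kR_k+\|p_k\|^2+\|z\|\|p_k\|=\|p_k\|(\|z\|-\|p_k\|). \tag{12}$$

Together with (11), this shows that $\ell_k(p_i)\le0$ for all $i,k\ge1$.

Let $Z$ be the sum of the closed unit ball and $\mathbb Re$, which is closed and convex, and define

$$\phi(z)=i_Z(z)+\sup_{k\ge1}k\,\ell_k(z)_+.$$

Then $\phi$ is nonnegative, lower semicontinuous, and convex, and it vanishes at every $p_k$. By (12), it is finite on $q_0+\mathbb Re$. For $y$ on this line and $(z,z^*)\in A$, we have $\langle y-z,z^*\rangle\le\phi(y)$. Lemma 2.3 therefore gives $q_0+\mathbb Re\subset\overline{D(A)}\subset Z$, which proves (i).

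If $rk\ge1$, then $\phi(z)\ge\ell_k(z)/r$ for all $z\in E$, so $p_k^*/r\in Ap_k$. Since $Jx_k=Jp_k+p_k^*$, we obtain (ii). □

By (1) and the triangle inequality, the next two theorems give lower bounds for both $\rho(J_rx,F_sx)$ and $\|J_rx-F_sx\|$.

**Theorem 4.3.** *Let $\dim E\ge2$, and let $\omega\colon(0,\infty)\to(0,\infty)$ satisfy $\liminf_{t\to\infty}\omega(t)/\sqrt t=0$. Then there is a subdifferential $A=\partial\phi$ such that*

$$\limsup_{\|x\|\to\infty}\frac{\|J_rx\|-\|F_sx\|}{\omega(\|x\|)}=\infty$$

*for every closed convex set $C$ with $d_H(C,D(A))<\infty$, every $f\in\mathcal E(C)$, and all $r,s>0$.*

**Proof.** Take a unit vector $u^*\in e^\perp$, and put

$$q_k=(1-2^{-k})J^{-1}u^*,\qquad u_k^*=u^*,\qquad\delta_k=2^{-k}.$$

Then (10) holds. By the assumption on $\omega$, each set

$$\Lambda_k=\{\sigma>0:k\,\omega(2^{k+1}\sigma^2)\le\sigma\}$$

is unbounded. Let $A$, $p_k$, and $x_k$ be given by Lemma 4.2. Then $\|x_k\|=2^{k+1}\|p_k\|^2\to\infty$ and $\|p_k\|\ge k\,\omega(\|x_k\|)$.

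For $C$, $f$, $r$, and $s$ as in the statement, the sequence $\{F_sx_k\}$ is bounded by Lemma 4.1. Hence, for large $k$,

$$\|J_rx_k\|-\|F_sx_k\|\ge\frac12\|p_k\|\ge\frac k2\,\omega(\|x_k\|).\qquad\square$$

The following consequence needs no restriction on the position of $C$.

**Corollary 4.4.** *Let $\dim E\ge2$. Then there is a subdifferential $A$ such that $\sup_{x\in E}\|J_rx-F_sx\|=\infty$ for every nonempty closed convex set $C$, every $f\in\mathcal E(C)$, and all $r,s>0$.*

**Proof.** Take $A$ from Theorem 4.3 with $\omega=1$. If the supremum were finite, the ranges $D(A)$ and $D(A_f)$ of the two resolvents would be at finite Hausdorff distance. Lemma 2.4 would give $d_H(C,D(A))<\infty$, and Theorem 4.3 would yield a contradiction. □

In finite dimensions, Theorem 3.5 shows that the operator in Theorem 4.3 must depend on $\omega$. In infinite dimensions, one operator defeats all rates below the square root. The proof is a condensation of singularities based on Baire's theorem.

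**Theorem 4.5.** *Let $\dim E=\infty$. Then there is a subdifferential $A=\partial\phi$ such that*

$$\limsup_{\|x\|\to\infty}\frac{\|J_rx\|-\|F_sx\|}{\sqrt{\|x\|}}>0$$

*for every closed convex set $C$ with $d_H(C,D(A))<\infty$, every $f\in\mathcal E(C)$, and all $r,s>0$.*

**Proof.** Let $Y$ be a separable, infinite dimensional, closed subspace of $e^\perp$, and let $\{v_j^*\}_{j\ge1}$ be a dense sequence of nonzero elements of $Y$. Borrowing a standard device from renorming theory, we define a seminorm on $E^*$ by

$$N(x^*)=\sum_{j=1}^\infty2^{-j}\operatorname{dist}(x^*,\mathbb Rv_j^*).$$

Then $N(x^*)\le\|x^*\|$. Put $\gamma_j=2^{-j}/(2j)$, and let $\{j(k)\}$ be a sequence in which every positive integer occurs infinitely often.

We construct $q_k\in E$ and $u_k^*\in Y$ such that $\langle q_k,\cdot\rangle\le N$, (10) holds with $\delta_k=\gamma_{j(k)}$, and

$$\|u_k^*-v_{j(k)}^*\|=1/j(k). \tag{13}$$

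Start with $q_0=0$. Suppose that $q_0,\dots,q_{k-1}$ are given, and write $j=j(k)$. Choose $w^*\in Y$ of norm $1/j$ which vanishes at $q_0,\dots,q_{k-1}$ and at $J^{-1}v_j^*$. Evaluating at $J^{-1}v_j^*$, we see that $\|w^*-tv_j^*\|\ge\|tv_j^*\|$ for all $t\in\mathbb R$. Hence $\|w^*\|\le2\|w^*-tv_j^*\|$, so $\operatorname{dist}(w^*,\mathbb Rv_j^*)\ge1/(2j)$. Using this for the $j$-th term of $N$, and convexity for the other terms, we obtain

$$N(v_j^*+w^*)+N(v_j^*-w^*)\ge2N(v_j^*)+2\gamma_j.$$

After changing the sign of $w^*$ if necessary, $u_k^*=v_j^*+w^*$ satisfies $N(u_k^*)\ge N(v_j^*)+\gamma_j$. By the Hahn–Banach theorem and reflexivity, there is $q_k\in E$ with $\langle q_k,\cdot\rangle\le N$ and $\langle q_k,u_k^*\rangle=N(u_k^*)$. Then $\|q_k\|\le1$, and for $i<k$,

$$\langle q_i,u_k^*\rangle=\langle q_i,v_j^*\rangle\le N(v_j^*)\le\langle q_k,u_k^*\rangle-\gamma_j.$$

This completes the induction. Let $A$, $p_k$, and $x_k$ be given by Lemma 4.2 with $\Lambda_k=(0,\infty)$.

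Now let $C$, $f$, $r$, and $s$ be as in the statement. By Lemma 4.1, $Y$ is the union of the sets

$$Y_n=\{u^*\in Y:\|F_sJ^{-1}(Ru^*)\|\le n\text{ for all }R>0\},\qquad n=1,2,\dots.$$

These sets are closed. Indeed, let $w_m^*\in Y_n$ converge to $w^*$, and fix $R>0$. A subsequence of $z_m=(J+sA_f)^{-1}(Rw_m^*)$ converges weakly to a point $z$ with $\|z\|\le n$. Since $J+sA_f$ is maximal monotone, we have $Rw^*\in(J+sA_f)z$, that is, $z=F_sJ^{-1}(Rw^*)$.

By Baire's theorem, some $Y_n$ has an interior point in $Y$. Every tail of $\{v_j^*\}$ is dense, so there is $j$ such that $Y_n$ contains the closed ball of $Y$ with center $v_j^*$ and radius $1/j$. Consider the infinitely many $k$ with $j(k)=j$. By (13), we have $\|F_sx_k\|\le n$. Moreover,

$$\|x_k\|=\frac{2\|u_k^*\|}{\gamma_j}\|p_k\|^2\quad\text{and}\quad\gamma_j\le\|u_k^*\|\le\|v_j^*\|+1.$$

Thus $\|x_k\|\to\infty$ along these indices, and for those with $rk\ge1$,

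$$\|J_rx_k\|-\|F_sx_k\|\ge\Bigl(\frac{\gamma_j}{2\|v_j^*\|+2}\Bigr)^{1/2}\sqrt{\|x_k\|}-n.\qquad\square$$

By Theorem 3.2, the positive value in Theorem 4.5 has no positive lower bound independent of $f$. The next proposition shows that the condition $d_H(C,D(A))<\infty$ cannot be dropped from Theorems 4.3 and 4.5. It also shows that, in a Hilbert space, Corollary 4.4 cannot be strengthened to any rate of divergence.

**Proposition 4.6.** *Let $E$ be a Hilbert space and $A$ a maximal monotone operator. Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and unbounded, with $\omega(0)=0$. Then there exists $f\in\mathcal E(E)$ such that*

$$\|J_rx-F_rx\|\le\omega\bigl(\|x-J_rx\|/r\bigr)\quad\text{for all }x\in E\text{ and }r>0.$$

**Proof.** Let $B$ be the operator (4) for $T=A$ and $\psi(x^*)=\int_0^{\|x^*\|}\omega(t)\,dt$. As in Lemma 3.1, it is maximal monotone. Since $\psi$ grows faster than linearly, (5) and Lemma 2.1 (iii) give $D(B)=E$. Put $f=f_B$.

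In the notation of (6), take $v\in\partial\psi(a^*)$. Then $\|v\|=\omega(\|a^*\|)$ and $(a+v,a^*)\in B$. Since $r(y^*-a^*)=a-y$, the monotonicity of $B$ yields $\langle y-a-v,a-y\rangle\ge0$. Hence $\|y-a\|\le\|v\|$. □

The upper and lower bounds combine as follows.

**Theorem 4.7.** *Let $E$ be a smooth, strictly convex, and reflexive Banach space with $\dim E\ge2$, and let $r>0$.*

(i) *Let $\omega\colon(0,\infty)\to(0,\infty)$. Every maximal monotone operator $A$ admits $f\in\mathcal E(\overline{D(A)})$ with*

$$\rho(J_rx,F_rx)=O(\omega(\|x\|))\quad\text{as }\|x\|\to\infty$$

*if and only if $\liminf_{t\to\infty}\omega(t)/\sqrt t>0$.*

(ii) *Every maximal monotone operator $A$ admits $f\in\mathcal E(\overline{D(A)})$ with*

$$\rho(J_rx,F_rx)=o\bigl(\sqrt{\|x\|}\bigr)\quad\text{as }\|x\|\to\infty$$

*if and only if $\dim E<\infty$.*

*Both equivalences remain true if $A$ ranges only over subdifferentials. They also remain true if $\overline{D(A)}$ may be replaced by a freely chosen closed convex set at finite Hausdorff distance from it.*

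**Proof.** In view of (1), assertion (i) follows from Theorems 3.2 and 4.3, and assertion (ii) follows from Theorems 3.5 and 4.5. □

## 5. Uniform Approximation on Convex Bodies

If $C=\overline{D(A)}$ is bounded and $f\in\mathcal E(C)$, then $\|J_rx-F_rx\|$ never exceeds the diameter of $C$. We conclude by finding the best constant for a convex body.

**Theorem 5.1.** *Let $\dim E<\infty$, $r>0$, and let $C$ be a compact convex set with nonempty interior. Let $\lambda(C)$ be the largest length of a segment, possibly degenerate, in the boundary of $C$. Then*

$$\max_A\ \inf_{f\in\mathcal E(C)}\ \sup_{x\in E}\|J_rx-F_rx\|=\lambda(C),$$

*where $A$ ranges over the maximal monotone operators with $\overline{D(A)}=C$. The maximum is attained at a subdifferential.*

**Proof.** We first prove the upper bound. Given $A$, let $B_n$ be the operator of Lemma 3.1 for $T=A$, $\varepsilon=1$, and $M=n$. Let $F_r^n$ be the resolvent of $f_{B_n}$. If the infimum exceeded $\lambda(C)$, there would be $\eta>0$ and points $x_n$ with

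$$\|J_rx_n-F_r^nx_n\|\ge\lambda(C)+\eta\quad\text{for all }n.$$

By (7), we have $\|Jx_n-JJ_rx_n\|>rn$, so $\|x_n\|\to\infty$. Passing to a subsequence, we may assume that $Jx_n/\|x_n\|\to u^*$, $J_rx_n\to p$, and $F_r^nx_n\to q$.

Every $(a,a^*)\in A$ belongs to $B_n$ for large $n$, and then

$$\langle F_r^nx_n-a,Jx_n-JF_r^nx_n-ra^*\rangle\ge0.$$

Dividing by $\|x_n\|$ and taking the limit, we get $\langle q-a,u^*\rangle\ge0$. In the same way, $\langle p-a,u^*\rangle\ge0$. Thus $p$ and $q$ both maximize the nonzero functional $u^*$ on $C$, and the segment $[p,q]$ lies in the boundary. This contradicts $\|p-q\|\ge\lambda(C)+\eta$.

For the lower bound, let $[p,q]$ be a boundary segment of length $\lambda(C)$. A nonzero functional $u^*$ supporting $C$ at its midpoint attains its maximum over $C$ at both $p$ and $q$. Define

$$\phi(z)=i_C(z)+\sup_{R>0}\bigl(2\sqrt R\,\|z-p\|-R\langle p-z,u^*\rangle\bigr).$$

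This function is lower semicontinuous and convex, and $\phi(p)=0$. On the interior of $C$, it is the finite quadratic-over-linear function $\|z-p\|^2/\langle p-z,u^*\rangle$. Hence $A=\partial\phi$ satisfies $\overline{D(A)}=C$.

Take a unit functional $w^*$ with $\langle q-p,w^*\rangle=\lambda(C)$, and put $x=J^{-1}(rRu^*+\tau w^*)$ for $R,\tau>0$. The point $z=J_rx$ minimizes $r\phi+\frac12\|\cdot\|^2-\langle\cdot,Jx\rangle$. Comparing it with $p$, we obtain

$$2r\sqrt R\,\|z-p\|\le r\phi(z)+rR\langle p-z,u^*\rangle\le\frac12\|p\|^2+\tau\operatorname{diam}C.$$

Hence $J_rx\to p$ as $R\to\infty$ with $\tau$ fixed.

On the other hand, let $f\in\mathcal E(C)$ and $y=F_rx$. Lemma 2.4, applied at the point $q$, gives

$$\langle q-y,rRu^*+\tau w^*-Jy\rangle\le rc(1+\|y\|).$$

Since $\langle q-y,u^*\rangle\ge0$ and $C$ is bounded, we have $\tau\langle q-y,w^*\rangle\le c'$ with $c'$ independent of $R$ and $\tau$. Consequently,

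$$\|F_rx-p\|\ge\langle y-p,w^*\rangle\ge\lambda(C)-c'/\tau.$$

Letting $R\to\infty$ and then $\tau\to\infty$, we conclude that $\sup_{x\in E}\|J_rx-F_rx\|\ge\lambda(C)$. □

In particular, for such a body $C$, the resolvents of all maximal monotone operators with $\overline{D(A)}=C$ are uniform limits of resolvents of functions in $\mathcal E(C)$ if and only if $C$ is strictly convex.
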